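# Boosting to the Noise Rate by Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai and Servedio proved that, under random classification noise of rate $\eta$, a noise-tolerant weak learner can be efficiently boosted to error $\eta+\tau$ for any $\tau>0$. Their proof, like its later simplification by Long and Servedio, builds a branching program and rebalances the data at each node using estimated probabilities.

We give a simpler proof. Freund's boost-by-majority algorithm reaches error $\eta+\tau$ when it is run on the noisy labels, with a small constant added to its weights and one relabeling step. It estimates nothing and outputs the majority vote of $O(\gamma^{-2}\log(1/\tau))$ weak hypotheses, where $\gamma$ is the weak learner's advantage. The analysis subtracts the potential of the mislabeled examples from that of the correctly labeled ones. We also give short proofs of Kalai and Servedio's matching lower bound and of their theorem on "okay" learners.

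## 1 Introduction

A weak learner predicts slightly better than a coin toss on every distribution. Schapire [17] showed that such a learner can be boosted to any desired accuracy, and asked what happens when the data is noisy. The basic test case is *random classification noise* [1], in which each label is flipped independently with probability $\eta<\frac12$.

Kalai and Servedio [11] settled this case. A black-box booster can achieve any error above $\eta$ in polynomial time, and it cannot go below $\eta$ if one-way functions exist. Their booster looks quite different from the voting algorithms used for noise-free data. The purpose of this paper is to show that a voting algorithm suffices, and that its analysis is only a few lines longer than in the noise-free case.

### 1.1 Our Results

Our main result (Theorem 4) is a new proof that boosting to the noise rate is possible. It has the same assumptions and guarantee as [11, Theorem 8], with a different booster. Given any noise-tolerant $\gamma$-weak learner, the booster achieves error $\eta+\tau$ in polynomial time. It calls the weak learner $O(\gamma^{-2}\log\frac1\tau)$ times, whereas [11, Theorem 6] uses $O(\gamma^{-4}\log\frac1{\tau\gamma}\log\frac1\tau)$ splits and merges. The proof, in Sections 3 and 4, uses no outside result except Hoeffding's inequality.

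We then reprove the other two results of [11]: the hardness of reaching error $\eta-\tau$ (Theorem 5), and the boosting of an okay learner to arbitrary accuracy (Theorem 7).

### 1.2 Our approach

Boost-by-majority [5] gives each example a potential that decreases with its *margin*, the number of votes for its label minus the number against. Suppose that an instance has margin $z$ with respect to its true label. Noise splits it into the two examples of Table 1.

| | probability | margin | effect of a correct vote | final potential |
|---|---|---|---|---|
| clean label | $1-\eta$ | $z$ | lowers the potential | $\mathbf 1[z<0]$ |
| flipped label | $\eta$ | $-z$ | raises the potential | $1-\mathbf 1[z<0]$ |

*Table 1: The two labeled versions of one instance.*

The usual analysis would add the two potentials, and the rows would then work against each other. We subtract them instead. A correct vote now helps in both rows, so the weak learner's advantage keeps the difference from growing. The difference starts near $0$ and ends at
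$$(1-\eta)\,\mathbf 1[z<0]-\eta\,(1-\mathbf 1[z<0])=\mathbf 1[z<0]-\eta .$$
Thus the final error is at most about $\eta$.

One further step is needed. Reweighting by noisy labels makes the noise rate vary from point to point, and the weak learner need not tolerate this. An explicit relabeling rule makes the rate exactly uniform again.

### 1.3 Related Work

The booster of [11] modifies that of Mansour and McAllester [15]. The simplest earlier proof we know is the martingale boosting of Long and Servedio [12] (see also [13]), which replaces splits and merges by a random walk through a layered branching program. It still balances the distribution and the weak hypothesis at each node, and freezes nodes that are nearly pure or rarely reached. These steps depend on unknown probabilities, so the effect of estimating them must also be analyzed. Our proof needs none of these steps.

The potential and weights of Section 3 are due to Freund [5]; see also Schapire [18]. Freund's later variants [6, 7] were proposed as remedies for label noise, and [2] gives experimental support. We do not know of an earlier proof that such an algorithm attains the bound of [11]. The potential is not convex, so the impossibility result of [14] does not apply. Diakonikolas et al. [4] boost under Massart noise by withholding confident examples and testing the error on them. Their weak learner must tolerate nonuniform noise, and they suggest, without proof, that their technique adapts to the present model.

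Rejecting examples and then flipping labels to equalize the noise is an idea from [11, Lemma 7]. Our Lemma 2 is a pointwise version that needs no knowledge of the distribution. Our signed potential has the same algebraic form as the corrected loss of Natarajan et al. [16] and the leaky ReLU loss used in [3], though we evaluate it at the true margin. Section 5 keeps the hard instance and overall plan of [11], with a simpler weak learner. Section 6 groups instances by vote count, as in [12].

## 2 PAC Learning Preliminaries

Concepts and hypotheses map an instance space $X$ of dimension $n$ to $\{-1,1\}$. Fix a target $f$ in a class $C$, a distribution $\mathcal D$ on $X$, and a noise rate $0\le\eta<\frac12$. Throughout, $\rho=1-2\eta$, and $\epsilon,\tau,\delta$ lie in $(0,1)$.

The oracle $EX(f,\mathcal D,\eta)$ returns independent pairs $(x,y)$, where $x\sim\mathcal D$, $y\in\{-1,1\}$ and $E[y\mid x]=\rho f(x)$. The *error* of $h$ is $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne f(x)]$. Its *correlation* with the noisy labels is
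$$E[y\,h(x)]=\rho\,(1-2\,\mathrm{err}(h)). \tag{1}$$

**Definition 1** *Let $0<\gamma<\frac12$. An algorithm is a noise-tolerant $\gamma$-weak learner for $C$ if, given $\delta$ and any oracle $EX(f,\mathcal D,\eta)$ with $f\in C$ and $\eta<\frac12$, it outputs with probability at least $1-\delta$ a hypothesis of error at most $\frac12-\gamma$. Its running time, and the time to evaluate its hypothesis, are $\mathrm{poly}(n,\frac1\gamma,\frac1\delta,\frac1{1-2\eta})$.*

A *black-box booster* has access to $EX(f,\mathcal D,\eta)$ and may run the weak learner on examples that it supplies, but may not inspect the weak learner's code or state. As in [11], we first assume that algorithms are told the noise rate of their oracle. Appendix B removes this assumption. We treat biased coin tosses as exact, since rounding the biases to polynomially many bits has an exponentially small effect.

We use Hoeffding's inequality [10]. If $N$ independent variables lie in an interval of length $L$, their average exceeds its mean by $\lambda$ or more with probability at most $e^{-2N\lambda^2/L^2}$. The same bound holds below the mean.

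## 3 BBM: Noise-Free Boosting

This section recalls the boost-by-majority (BBM) potential. Fix an odd number $T$ of rounds. Let $\xi_1,\dots,\xi_T$ be independent signs, each equal to $1$ with probability $\frac12+\gamma$. For integers $z$ define
$$\phi_t(z)=\Pr[z+\xi_{t+1}+\dots+\xi_T<0],\qquad u_t(z)=\frac{\phi_t(z-1)-\phi_t(z+1)}2 .$$
These are binomial probabilities, computable in time $\mathrm{poly}(T)$. Since $\phi_t$ is nonincreasing, $0\le u_t\le\frac12$. The definition and Hoeffding's inequality give
$$\phi_T(z)=\mathbf 1[z<0],\qquad \phi_0(0)\le e^{-2\gamma^2T}. \tag{2}$$

**Lemma 1** *For $1\le t\le T$, every integer $z$, and $s=\pm1$,*
$$\phi_t(z+s)-\phi_{t-1}(z)=u_t(z)\,(2\gamma-s).$$

**Proof:** Let $c$ be the average of $\phi_t(z-1)$ and $\phi_t(z+1)$. Then $\phi_t(z+s)=c-s\,u_t(z)$, and so $\phi_{t-1}(z)=E[\phi_t(z+\xi_t)]=c-2\gamma\,u_t(z)$. ■

Write $V_t=h_1+\dots+h_t$ for the vote of the first $t$ weak hypotheses, with $V_0=0$. Without noise, BBM obtains $h_t$ by weighting each $x$ by $u_t(f(x)V_{t-1}(x))$. Lemma 1 and the weak learning guarantee show that $E[\phi_t(fV_t)]$ never increases. By (2), the majority vote has error at most $e^{-2\gamma^2T}$.

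## 4 Modified BBM: Boosting to the noise rate

We first show how to reweight noisy examples while keeping the noise uniform.

**Lemma 2** *Let $\kappa>0$ and $a:X\times\{-1,1\}\to[\kappa,1]$. Put*
$$w(x)=(1-\eta)\,a(x,f(x))+\eta\,a(x,-f(x)),$$
*and let $\mathcal D_w$ be $\mathcal D$ reweighted in proportion to $w$. Define $\eta'$ by $1-2\eta'=\kappa\rho$. If we can evaluate $a$, then we can exactly simulate a call to $EX(f,\mathcal D_w,\eta')$ with an expected number of at most $1/\kappa$ calls to $EX(f,\mathcal D,\eta)$.*

**Proof:** Write $a(x,y)=b(x)+d(x)y$. Then $w=b+\rho df$, and $|b|+|d|=\max_y a(x,y)\le1$.

Draw examples $(x,y)$, accepting each with probability $a(x,y)\ge\kappa$. Return the first accepted $x$ with a new random label $y'\in\{-1,1\}$ of mean
$$\mu(x,y)=\kappa\,\frac{b(x)\,y+\rho^2d(x)}{a(x,y)} .$$
This is a valid mean, because $|by+\rho^2d|\le1$ and $a\ge\kappa$.

An instance $x$ is accepted with probability $w(x)$, so the returned instance has distribution $\mathcal D_w$. Using $E[y\mid x]=\rho f$ and $f^2=1$,
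$$E[y'\mid x,\text{ accepted}]=\frac{E[a\mu\mid x]}{w}=\frac{\kappa\,(b\rho f+\rho^2d)}{b+\rho df}=\kappa\rho f(x).\qquad■$$

**The Modified BBM Algorithm:**

1. Let $T$ be the least odd integer with $T\ge\frac{1}{2\gamma^2}\ln\frac2\tau$, and let $\kappa=\frac\tau{2T}$.
2. For $t=1,\dots,T$, obtain $h_t$ by running the weak learner, with failure probability $\frac\delta{2T}$, on the oracle of Lemma 2 for
$$a(x,y)=\kappa+u_t(y\,V_{t-1}(x)).$$
3. Output $H=\mathrm{sign}(V_T)$.

Both $\kappa$ and $u_t$ are at most $\frac12$, so $a$ takes values in $[\kappa,1]$. We analyze the algorithm using the signed potential $\Psi_t$ and the average weight $U_t$, defined by
$$\Psi_t(z)=(1-\eta)\,\phi_t(z)-\eta\,\phi_t(-z),\qquad U_t(z)=(1-\eta)\,u_t(z)+\eta\,u_t(-z).$$

**Lemma 3** *For $1\le t\le T$, every integer $z$, and $s=\pm1$,*
$$\Psi_t(z+s)-\Psi_{t-1}(z)\le U_t(z)\,(2\gamma-s).$$

**Proof:** Apply Lemma 1 to $(z,s)$ and to $(-z,-s)$. The left side equals
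$$(1-\eta)\,u_t(z)(2\gamma-s)-\eta\,u_t(-z)(2\gamma+s)=U_t(z)(2\gamma-s)-4\gamma\eta\,u_t(-z),$$
and $u_t\ge0$. ■

We can now prove the main theorem.

**Theorem 4** *Given a noise-tolerant $\gamma$-weak learner and $EX(f,\mathcal D,\eta)$, the modified BBM algorithm outputs, with probability at least $1-\delta$, a hypothesis $H$ with $\mathrm{err}(H)\le\eta+\tau$. It makes $T=O(\gamma^{-2}\log\frac2\tau)$ calls to the weak learner. Its running time, including these calls, is $\mathrm{poly}(n,\frac1\gamma,\frac1\tau,\frac1\delta,\frac1{1-2\eta})$.*

**Proof:** By Lemma 2 the weak learner always receives a valid oracle. Hence all $T$ calls succeed with probability at least $1-\frac\delta2$. Assume that they do.

Fix a round $t$. For $x\sim\mathcal D$, put $z=f(x)V_{t-1}(x)$ and $s=f(x)h_t(x)$. The weight in Lemma 2 is $w=\kappa+U_t(z)$. The statement that $h_t$ has error at most $\frac12-\gamma$ under $\mathcal D_w$ reads $E[w\,(2\gamma-s)]\le0$. By Lemma 3,
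$$E[\Psi_t(fV_t)]-E[\Psi_{t-1}(fV_{t-1})]\le E[(w-\kappa)(2\gamma-s)]\le\kappa\,E[s-2\gamma]\le\kappa .$$
Since $T$ is odd, $V_T$ is never zero, and so $\Psi_T(fV_T)=\mathbf 1[H\ne f]-\eta$. Summing over the rounds and using (2),
$$\mathrm{err}(H)-\eta\le\Psi_0(0)+T\kappa\le e^{-2\gamma^2T}+\frac\tau2\le\tau .$$

For the running time, note that $\frac1{1-2\eta'}=\frac{2T}{\tau\rho}$. The weak learner therefore runs in polynomial time, and the total number of examples it requests has a polynomial bound $M$. Supplying them takes at most $M/\kappa$ draws in expectation. We abort after $2M/(\kappa\delta)$ draws, which by Markov's inequality happens with probability at most $\frac\delta2$. ■

## 5 Boosting below the noise rate is hard

Fix constants $0<\tau<\eta<\frac12$, and put
$$p=\eta-\frac\tau2,\qquad q=\frac{p(1-\eta)}{p(1-\eta)+(1-p)\eta}<\frac12 .$$
If a $p$ fraction of instances are positive, then $q$ is the chance that an example labeled $1$ is truly positive. Fix any constant $0<\gamma<\frac12-q$. (The value used in [11] is $\frac12(\frac12-q)$.) Let $\mathcal U$ be uniform on $\{0,1\}^n$. The following is [11, Theorems 9 and 13].

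**Theorem 5** *Let $\{f_k\}$ be a $p$-biased pseudorandom function family (Appendix A). There are noise-tolerant $\gamma$-weak learners $A_{f_k}$ for the one-element classes $\{f_k\}$ with the following property. For a random key $k$, any polynomial-time black-box booster $B$, given $EX(f_k,\mathcal U,\eta)$ and $A_{f_k}$, has only negligible probability of producing a polynomial-time hypothesis of error at most $\eta-\tau$.*

*In particular, if one-way functions exist, then no efficient black-box booster achieves arbitrary accuracy in the presence of noise.*

The weak learner reveals the target only when it is shown many distinct positive instances. Define $\sigma>0$ by $q+3\sigma=\frac12-\gamma$, and let $m=\lceil(n+\ln\frac1\delta)/\sigma^2\rceil$. Let $\mathcal H$ be the set of hypotheses that equal $1$ on at most $m$ points. Write $\rho'=1-2\eta'$, where $\eta'$ is the noise rate of the weak learner's oracle.

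**Algorithm $A_f$:**

1. Draw a *batch* of $m$ examples. The batch *passes* if it contains at least $(q+\sigma)m$ distinct instances with $f(x)=1$. If it passes, output $f$.
2. Otherwise draw $O((nm+\ln\frac1\delta)/(\sigma\rho')^2)$ new examples, and output a member of $\mathcal H$ with the largest empirical correlation.

Step 2 makes no use of $f$. It is also efficient: sum the labels seen at each point, and predict $1$ on the (at most $m$) points with the largest positive sums.

**Claim 6** *If $f$ is efficiently computable, then $A_f$ is a noise-tolerant $\gamma$-weak learner for $\{f\}$.*

**Proof:** Suppose first that some member of $\mathcal H$ has error at most $q+2\sigma$. We have $|\mathcal H|\le(2^n+1)^m$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all empirical correlations in Step 2 are accurate to within $\sigma\rho'$. By (1), Step 2 then gives error at most $q+3\sigma=\frac12-\gamma$. An output in Step 1 has error $0$.

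Otherwise, for every set $S$ of at most $m$ positive instances, the hypothesis that equals $1$ exactly on $S$ has error
$$\Pr[f(x)=1,\ x\notin S]>q+2\sigma .$$
So whatever the earlier draws were, each draw in Step 1 is a new positive instance with probability above $q+2\sigma$. The number of distinct positive instances therefore dominates a binomial variable with parameters $m$ and $q+2\sigma$. The batch passes except with probability $e^{-2\sigma^2m}\le\delta$. ■

### 5.1 Proof of Theorem 5

Consider the following polynomial-time test with oracle access to a function $f$. It runs $B$, within $B$'s time bound, on $EX(f,\mathcal U,\eta)$. It answers each call to the weak learner by drawing the batch and then always going to Step 2. When $B$ has output $h$, the test accepts if

- (i) one of the batches passes, or
- (ii) $h$ disagrees with $f$ on at most $(p-\frac\tau4)n$ of $n$ fresh uniform points.

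*Suppose that $f=f_k$.* With the same random choices, the simulation agrees with the real run of $B$ until a batch passes. So if the real run outputs an $h$ of error at most $\eta-\tau=p-\frac\tau2$, then either (i) holds or the simulation outputs the same $h$. In the latter case (ii) holds except with probability $e^{-\tau^2n/8}$. Thus $B$'s success probability exceeds the acceptance probability by at most $e^{-\tau^2n/8}$.

*Suppose that $f$ is a truly random $p$-biased function.* Draw one noisy label $y(x)$ for every $x$ in advance, and let the example oracle use these labels. This changes the experiment only if the oracle repeats an instance, which has probability $\mathrm{poly}(n)/2^n$.

Condition on all the labels $y(x)$, the instances drawn, and the coins of the simulation. This fixes every batch. The values $f(x)$ remain independent, and by Bayes' rule each equals $1$ with probability either $q$ or $\frac{p\eta}{p\eta+(1-p)(1-\eta)}\le q$. A batch has at most $m$ distinct instances, so it passes with probability at most $e^{-2\sigma^2m}\le e^{-2n}$. There are polynomially many batches, so (i) has negligible probability.

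For (ii), drop this conditioning. Except with probability $\mathrm{poly}(n)/2^n$, the $n$ fresh points are distinct and were never drawn by the oracle. Their values under $f$ are then independent $p$-biased signs, independent of $h$. Each disagrees with $h$ with probability at least $p$, so (ii) holds with probability at most $e^{-\tau^2n/8}$.

The test therefore accepts a random function with negligible probability. By pseudorandomness the same is true for $f_k$, and so $B$ succeeds with negligible probability. ■

## 6 Boosting an okay learner

A *noise-tolerant $\gamma$-okay learner* [11] is defined like a weak learner, with two changes. Its guarantee is that the average of its error rates on positive and on negative instances is at most $\frac12-\gamma$. Equivalently, its hypothesis $g$ satisfies
$$E[g\mid f=1]-E[g\mid f=-1]\ge4\gamma. \tag{3}$$
Its running time may also be polynomial in $1/\Pr[f=1]$ and $1/\Pr[f=-1]$.

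Among instances with a given vote count, the noise-free BBM weight depends only on $f(x)$. Condition (3) is unaffected by such weights, so the noise-free potential can be used directly. This gives [11, Theorem 22].

**Theorem 7** *Given a noise-tolerant $\gamma$-okay learner and $EX(f,\mathcal D,\eta)$, one can find, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$ in time $\mathrm{poly}(n,\frac1\gamma,\frac1\epsilon,\frac1\delta,\frac1{1-2\eta})$.*

**Proof:** Define $\phi_t$ and $u_t$ with $\gamma/2$ in place of $\gamma$. Let $T$ be the least odd integer with $T\ge\frac2{\gamma^2}\ln\frac2\epsilon$, and let $\kappa=\epsilon/(8T^2)$. In round $t$ we define $h_t$ separately on each of the at most $T$ sets $S=\{x:V_{t-1}(x)=v\}$.

Call $S$ *mixed* if $\Pr[S,f=1]$ and $\Pr[S,f=-1]$ are both at least $\kappa$. Run the okay learner on the examples that fall in $S$, and let $g$ be its output. Impose polynomial limits on its running and evaluation times that suffice, except with probability $\delta/(2T^2)$, when $S$ is mixed. Use the value $1$ whenever a limit is exceeded.

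For each $h\in\{g,1,-1\}$, estimate the score
$$c(h)=E[\mathbf 1_S\,u_t(fv)\,f\,h]$$
to within $\kappa$, with total failure probability $\delta/(2T^2)$. This takes polynomially many examples: the integrand has the form $\alpha(x)+\beta(x)f(x)$ with known $|\alpha|,|\beta|\le1$, and $\alpha(x)+\beta(x)y/\rho$ is an unbiased estimate of it. On $S$, let $h_t$ be the candidate with the highest estimate. With probability $1-\delta$, none of these steps fails in any round.

Put $P=u_t(v)\Pr[S,f=1]$ and $Q=u_t(-v)\Pr[S,f=-1]$. The better constant scores $|P-Q|$. If $S$ is not mixed, this is at least $P+Q-2\kappa$. If $S$ is mixed, let $g_\pm=E[g\mid S,f=\pm1]$. By (3),
$$c(g)=(P+Q)\frac{g_+-g_-}2+(P-Q)\frac{g_++g_-}2\ge2\gamma(P+Q)-|P-Q|,$$
so either $g$ or a constant scores at least $\gamma(P+Q)$. In both cases the chosen candidate scores at least $\gamma(P+Q)-4\kappa$.

Summing over $S$ gives $E[u_t(fV_{t-1})(\gamma-fh_t)]\le4\kappa T$. By Lemma 1 and (2), the hypothesis $\mathrm{sign}(V_T)$ has error at most $e^{-\gamma^2T/2}+4\kappa T^2\le\epsilon$. ■

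## 7 Conclusions

Boosting to the noise rate follows from Freund's identity applied twice, once to the clean label and once, with the opposite sign, to the flipped label. The resulting hypothesis is a plain majority vote. Its size has the $1/\gamma^2$ dependence of noise-free boosting, which closes the gap between $1/\gamma^4$ and $1/\gamma^2$ noted in [11, Section 7].

We do not claim a better total sample size. Our booster runs the weak learner with $1-2\eta'=\tau\rho/(2T)$, while that of [11] keeps $1-2\eta'\ge\tau/2$. Which is cheaper depends on how the weak learner's cost grows with the noise rate.

## A Biased pseudorandom functions

A quantity is *negligible* if it is eventually smaller than every inverse polynomial in $n$. A *random $p$-biased function* takes the value $1$ with probability $p$, independently at each point of $\{0,1\}^n$. A family $\{f_k\}_{k\in\{0,1\}^n}$ is *$p$-biased pseudorandom* if it has two properties:

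- The value $f_k(x)$ is computable in polynomial time from $k$ and $x$.
- For every probabilistic polynomial-time oracle algorithm, the probabilities of accepting $f_k$ (for uniform $k$) and of accepting a random $p$-biased function differ negligibly.

If one-way functions exist, then there is an efficiently computable keyed family of maps $\{0,1\}^n\to\{0,1\}^n$ that is indistinguishable, in this sense, from a uniformly random map [8, 9]. As in [11], we obtain a $p$-biased family by reading the output as an integer and returning $1$ exactly when it is below $p2^n$. Rounding changes the bias by at most $2^{-n}$.

## B Unknown noise rates

We use the standard method of guessing and testing [1, 11]. In this appendix, the time bounds hold on the same event of probability $1-\delta$ as the error bounds.

**The boosters.** Proceed in stages $r=\frac12,\frac14,\dots$. Let $N$ be a polynomial bound on the running and evaluation times in Theorem 4, for parameters $\tau r/2$ and $\delta r/3$ and noise rates up to $\frac{1-r}2$. Stage $r$ has three steps.

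1. For each multiple $\hat\eta$ of $\delta r/(3N)$ in $[0,\frac{1-r}2]$, run the booster with these parameters and time limit $N$, as if the noise rate were $\hat\eta$.
2. Estimate the correlation of every output to within $\tau r/2$, with total failure probability $\delta r/3$.
3. If the largest estimate is at least $2r$, halt and output the corresponding hypothesis.

Suppose that $r\le\rho$, and consider the largest guess $\hat\eta\le\eta$. Samples of size $N$ at rates $\eta$ and $\hat\eta$ can be coupled to agree except with probability $\delta r/3$. So except with probability $2\delta r/3$, this guess yields a *good* hypothesis, one of error at most $\eta+\tau r/2$. The failure probabilities over all stages sum to at most $\delta$. Assume that no failure occurs.

Halting at stage $r$ implies $\rho\ge r$ by (1), so a good hypothesis is among the candidates. The output's correlation falls short of the good hypothesis's by at most $\tau r$. Its error is therefore larger by at most $\tau r/(2\rho)\le\tau/2$, and so is at most $\eta+\tau$. Once $r\le\rho^2/4$, a good hypothesis has estimate at least $\rho^2-2r\ge2r$, and the procedure halts. The same argument applies to Theorem 7, with $\epsilon$ in place of $\tau$ and with "good" meaning error at most $\epsilon r/2$.

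**The weak learner $A_f$.** Run Step 2 in stages $r=\frac12,\frac14,\dots$. At stage $r$, draw enough examples to make all empirical correlations in $\mathcal H$ accurate to within $\sigma r$, except with probability $\delta r$. Output the empirical maximizer if its estimate is at least $2r$.

Halting implies $\rho'\ge r$, so the output's error is within $\sigma$ of the best in $\mathcal H$. In the first case of Claim 6, some correlation is at least $2\gamma\rho'$, so the procedure halts once $3r\le2\gamma\rho'$. In the second case, Step 2 is reached with probability at most $\delta$. Step 2 still makes no use of $f$, and its time is polynomial in $n$ and the number of examples supplied. The proof of Theorem 5 is therefore unchanged.
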